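# A SHORT CONVERGENCE PROOF FOR THE VISCOSITY-TYPE APPROXIMATION METHOD IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Chuong and Yao on the *viscosity-type approximation* algorithm. For a proper, cone-convex, positively lower semicontinuous mapping between finite dimensional Hilbert spaces whose set of $r$-properly efficient solutions is nonempty and bounded, the algorithm is well defined and its cluster points are *efficient solutions*. The proof rests on one inequality for the objective values, which also bounds their error explicitly. It uses neither of the two continuity hypotheses originally placed on the objective, and no derivative of the viscosity function.

## 1. INTRODUCTION

The aim of this paper is to give a simpler justification of the viscosity-type approximation algorithm of Chuong and Yao [7], which is designed for the following problem.

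Throughout, $X$ and $Y$ are finite dimensional Hilbert spaces, and $Y$ is ordered by a pointed closed convex cone $C$, so that $y\preceq_C y'$ means $y'-y\in C$. The interior of $C$ may be empty. For a mapping $F\colon X\to Y\cup\{+\infty_C\}$ we study the *vector optimization problem*

$$\min{}_C\{F(x)\mid x\in X\}.\tag{1.1}$$

A point $\bar x$ is an *efficient solution* of (1.1) if $F(x)\preceq_C F(\bar x)$ implies $F(x)=F(\bar x)$.

We first recall the work closest to ours. Bonnel, Iusem and Svaiter [3] extended the proximal point method to (1.1). The descent constraint $F(x)\preceq_C F(x_n)$ and the uniformly positive weights used below come from their paper. Chuong, Mordukhovich and Yao [6] used the corresponding $r$-properly efficient solutions in hybrid proximal algorithms. Viscosity methods were studied by Attouch [1] for scalar problems and by Chen [4] for weakly efficient solutions of multiobjective problems. A Tikhonov-type method for efficient solutions is the subject of [5].

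Chuong and Yao [7, Theorem 3.4] showed that their algorithm is well defined, and that either it converges to an efficient solution or all of its cluster points are efficient. Theirs is the only proof of this theorem known to us. It obtains the iterates from the calculus of asymptotic functions. It then writes subdifferential optimality conditions for the subproblems, extracts a convergent subsequence of the weights, and reaches a contradiction by estimating four error terms. These steps use the derivative of the viscosity function and two continuity hypotheses on $F$.

We prove instead that *if $F(w)\preceq_C F(x_n)$ for all $n$, then $F(x_n)\to F(w)$* (see (3.6); the case in which the algorithm stops is immediate). A sequence has only one limit, so all such points $w$ have the same value, and this makes them efficient. Every cluster point is one of them. The argument needs no asymptotic functions, no subgradients and no limit of the weights.

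The ingredients are known. Testing a regularized minimizer against a competitor is standard in the scalar theory [1]. Papa Quiroz, Apolinário, Villacorta and Oliveira [8, Theorem 4.3.1] apply this test, with the same points $w$ as competitors, to a multiobjective proximal method with vanishing parameters. They assume that $F$ is continuous, pass to a limit of the weights, and obtain a weakly efficient solution. Finding a minimal point by shrinking nested sections of a cone order goes back to Bishop and Phelps [2]. Our contribution is to combine these ideas in one estimate for the algorithm of [7].

Section 2 fixes the definitions and proves one classical lemma. Section 3 describes the algorithm and proves the theorem.

## 2. PRELIMINARIES

The element $+\infty_C$ lies above every point of $Y$, and $\operatorname{dom}F:=\{x\in X\mid F(x)\in Y\}$. The *positive polar* of $C$ is

$$C^+:=\{h\in Y\mid \langle y,h\rangle\ge 0\ \text{ for all } y\in C\},$$

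and we put $\langle+\infty_C,h\rangle=+\infty$ for $h\in C^+\setminus\{0\}$. Since $C$ is a closed convex cone, the bipolar theorem [9, Theorem 14.1] states that

$$C=\{y\in Y\mid \langle y,h\rangle\ge0\ \text{ for all } h\in C^+\}.\tag{2.1}$$

Our *standing assumptions* are that $F$ is

- *proper*: $\operatorname{dom}F\ne\emptyset$;
- *$C$-convex*: $F((1-\lambda)x+\lambda x')\preceq_C(1-\lambda)F(x)+\lambda F(x')$ for all $x,x'\in\operatorname{dom}F$ and $\lambda\in[0,1]$;
- *positively lower semicontinuous*: $\langle F(\cdot),h\rangle$ is lower semicontinuous (l.s.c.) for every $h\in C^+\setminus\{0\}$.

Thus $\langle F(\cdot),h\rangle$ is proper, convex and l.s.c. for every $h\in C^+\setminus\{0\}$.

Fix $r\in(0,1]$. The *restricted polar* is the cone

$$K_r:=\{h\in Y\mid \langle y,h\rangle\ge r\|y\|\,\|h\|\ \text{ for all } y\in C\}\subset C^+.\tag{2.2}$$

Given $H\colon X\to Y\cup\{+\infty_C\}$ and $\Omega\subset X$, we denote by $\operatorname{Argmin}^{rp}_C\{H(x)\mid x\in\Omega\}$ the set of points of $\Omega$ that minimize $\langle H(\cdot),h\rangle$ over $\Omega$ for some $h\in K_r\setminus\{0\}$. These points are the *$r$-properly efficient solutions*.

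The next fact is classical (see [9, Corollary 8.7.1]). We include its proof for completeness.

**Lemma 2.1.** *Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be proper, convex and l.s.c. If its set of minimizers is nonempty and bounded, then $\{x\mid f(x)\le c\}$ is bounded for every $c\in\mathbb R$.*

*Proof.* After a translation and the addition of a constant, we may assume that $\min f=f(0)=0$. Choose $R>0$ such that the sphere $\|u\|=R$ contains no minimizer. By compactness and lower semicontinuity, $f\ge\delta$ on this sphere for some $\delta>0$. If $f(x)\le c$ and $\|x\|\ge R$, convexity gives $\delta\le f(Rx/\|x\|)\le Rc/\|x\|$. Hence $\|x\|\le Rc/\delta$. ∎

## 3. VISCOSITY-TYPE APPROXIMATION ALGORITHM

The algorithm regularizes $F$ by a mapping $G$, of which we require only the following.

**(G)** $G\colon X\to C\cup\{+\infty_C\}$ is positively lower semicontinuous, and $\operatorname{dom}F\subset\operatorname{dom}G$.

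Every *coercive viscosity vector function* in the sense of [7] satisfies (G). By definition, such a function takes values in $C\cup\{+\infty_C\}$, is positively lower semicontinuous, and has a nonempty closed domain, at each point of which it has a Gâteaux derivative in all directions of $X$. This forces $\operatorname{dom}G=X$. Indeed, a segment from a point of $\operatorname{dom}G$ to a point $b\notin\operatorname{dom}G$ would have a last point $p$ in $\operatorname{dom}G$, and $G$ would have no derivative at $p$ in the direction $b-p$.

Let $\alpha_n>0$ and $\beta_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\beta_n\to0$. The algorithm of [7], called VTA, runs as follows.

**Initialization:** Start from any $x_0\in\operatorname{dom}F$.

**Stopping rule:** Once $x_n$ is an efficient solution of (1.1), all later iterates equal $x_n$.

**Iterative step:** If $x_n$ is not efficient, put $\Omega_n:=\{x\in X\mid F(x)\preceq_C F(x_n)\}$, select any

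$$z_n\in\operatorname{Argmin}^{rp}_C\{F(x)+\alpha_nG(x)\mid x\in\Omega_n\},\tag{3.1}$$

and set

$$x_{n+1}:=(1-\beta_n)z_n+\beta_nx_n.\tag{3.2}$$

We keep one further hypothesis from [7].

**(A)** $\operatorname{Argmin}^{rp}_C\{F(x)\mid x\in X\}$ is a nonempty bounded set.

In [7] the mapping $F$ is also assumed to be positively partially continuous and $C^+$-asymptotically uniformly continuous; the latter is assumption (B) there. We need neither. Parts (i) and (ii) below therefore contain [7, Theorem 3.4].

**Theorem 3.1.** *Let the standing assumptions of Section 2 hold, together with* (A) *and* (G). *Then, for every $x_0\in\operatorname{dom}F$:*

(i) *VTA is well defined, and every sequence $\{x_n\}$ that it generates is bounded.*

(ii) *Either the stopping rule applies and $\{x_n\}$ converges to an efficient solution of* (1.1), *or it never applies and every cluster point of $\{x_n\}$ is an efficient solution of* (1.1).

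(iii) *If the stopping rule never applies, then every cluster point $\bar x$ satisfies*

$$\|F(x_{n+1})-F(\bar x)\|\le\frac{\alpha_n\|G(\bar x)\|+\beta_n\|F(x_0)-F(\bar x)\|}{r}\quad\text{for all } n\ge0.$$

*Proof.* The proof has three steps.

**Step 1:** *Existence and boundedness of the iterates.* By (A), there is $h^*\in K_r\setminus\{0\}$ such that the minimizers of $\langle F(\cdot),h^*\rangle$ form a nonempty bounded set. Suppose that $x_n\in\operatorname{dom}F$ has been constructed and is not efficient. By (2.1),

$$\Omega_n=\bigcap_{h\in C^+\setminus\{0\}}\{x\in X\mid\langle F(x),h\rangle\le\langle F(x_n),h\rangle\}.\tag{3.3}$$

Each set on the right is closed and convex, and the one with $h=h^*$ is bounded by Lemma 2.1. So $\Omega_n$ is a compact convex subset of $\operatorname{dom}F$ that contains $x_n$.

The l.s.c. function $\langle F(\cdot)+\alpha_nG(\cdot),h^*\rangle$ therefore attains its minimum on $\Omega_n$, and (3.1) has a solution. Whichever solution $z_n$ is selected, the convexity of $\Omega_n$ gives $x_{n+1}\in\Omega_n\subset\operatorname{dom}F$. The construction can thus continue, and by transitivity of the order

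$$\Omega_0\supset\Omega_1\supset\Omega_2\supset\cdots.\tag{3.4}$$

Hence the sequence is either constant or contained in the compact set $\Omega_0$. This proves (i).

If the stopping rule applies, then $\{x_n\}$ is eventually equal to an efficient solution. From now on we assume that it never applies.

**Step 2:** *Convergence of the objective values.* Put $E:=\bigcap_{n\ge0}\Omega_n$ and let $w\in E$. Both $F(w)$ and $G(w)$ lie in $Y$. By (3.1), there is a unit vector $h_n\in K_r$ such that $z_n$ minimizes $\langle F(\cdot)+\alpha_nG(\cdot),h_n\rangle$ over $\Omega_n$. Since $w\in\Omega_n$ and $G(z_n)\in C$,

$$\langle F(z_n)-F(w),h_n\rangle\le\alpha_n\langle G(w)-G(z_n),h_n\rangle\le\alpha_n\|G(w)\|.\tag{3.5}$$

Since $w\in\Omega_{n+1}$, the vector $F(x_{n+1})-F(w)$ belongs to $C$. Therefore

$$
\begin{aligned}
r\|F(x_{n+1})-F(w)\|
&\le\langle F(x_{n+1})-F(w),h_n\rangle\\
&\le(1-\beta_n)\langle F(z_n)-F(w),h_n\rangle+\beta_n\langle F(x_n)-F(w),h_n\rangle\\
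&\le\alpha_n\|G(w)\|+\beta_n\|F(x_0)-F(w)\|.
\end{aligned}\tag{3.6}
$$

The first inequality is (2.2). The second follows from (3.2) and $C$-convexity. The third uses (3.5), $F(x_n)\preceq_C F(x_0)$ and $\|h_n\|=1$. As $\alpha_n\to0$ and $\beta_n\to0$, we obtain

$$F(w)=\lim_{n\to\infty}F(x_n)\quad\text{for every } w\in E.\tag{3.7}$$

**Step 3:** *Efficiency of the cluster points.* Let $\bar x$ be a cluster point of $\{x_n\}$. By (3.4), the closed set $\Omega_n$ contains $x_m$ for all $m\ge n$. Hence $\bar x\in E$. If $F(x)\preceq_C F(\bar x)$, then $x\in E$ too, and (3.7) gives $F(x)=F(\bar x)$. Thus $\bar x$ is efficient, which proves (ii). Assertion (iii) is (3.6) with $w=\bar x$. ∎

We close with two remarks on the scope of the theorem. In both, $Y=\mathbb R$, $C=\mathbb R_+$ and $r=1$.

**Remark 3.2.** The domain condition in (G) cannot be omitted. Take $X=\mathbb R$, $F(x)=x^2$ and $x_0=2$, and let $G$ equal $0$ on $[1,2]$ and $+\infty$ elsewhere. Then $z_n=1$ for all $n$ and $x_n\to1$, whereas the only efficient solution is $0$. In particular, the differentiability in [7] must be understood in all directions of $X$, as it is defined there, and not merely relative to $\operatorname{dom}G$.

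**Remark 3.3.** The objective values converge, but the iterates need not. On $X=\mathbb R^2$ take

$$F(s,t)=t^2+\big(\max\{|s|-1,0\}\big)^2,\qquad G(s,t)=t^2,\qquad x_0=(0,1),$$

and let all $\beta_n$ be positive. The hypotheses of Theorem 3.1 and those of [7] hold. Each subproblem has the solution set $[-1,1]\times\{0\}$, so we may select $z_n=((-1)^n,0)$. The second coordinate of $x_n$ stays positive, so the algorithm never stops. Since $x_{n+1}-z_n\to0$, both $(1,0)$ and $(-1,0)$ are cluster points.

In this example $\|x_n-z_n\|\to2$. Thus the relation $\|x_{n_k}-z_{n_k}\|\to0$, which the proof in [7] uses in order to apply assumption (B), can fail. The proof above does not depend on it.

## REFERENCES

1. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6(3)** (1996), 769-806.

2. E. Bishop and R. R. Phelps, The support functionals of a convex set, in: *Convexity*, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence, 1963, pp. 27-35.

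3. H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, *SIAM J. Optim.*, **15(4)** (2005), 953-970.

4. Z. Chen, Generalized viscosity approximation methods in multiobjective optimization problems, *Comput. Optim. Appl.*, **49** (2011), 179-192.

5. T. D. Chuong, Tikhonov-type regularization method for efficient solutions in vector optimization, *J. Comput. Appl. Math.*, **234** (2010), 761-766.

6. T. D. Chuong, B. S. Mordukhovich and J.-C. Yao, Hybrid approximate proximal algorithms for efficient solutions in vector optimization, *J. Nonlinear Convex Anal.*, **12** (2011), 257-286.

7. T. D. Chuong and J.-C. Yao, Viscosity-type approximation method for efficient solutions in vector optimization, *Taiwanese J. Math.*, **14(6)** (2010), doi:10.11650/twjm/1500406078.

8. E. A. Papa Quiroz, H. C. F. Apolinário, K. D. V. Villacorta and P. R. Oliveira, A linear scalarization proximal point method for quasiconvex multiobjective minimization, arXiv:1510.00461, 2015.

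9. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
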